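# Sharp Stopping Times and Blocked Durations for Short-Stroke Chain-of-Integrators Systems with Full State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a chain of integrators can be kept within its box constraints for all time, how long can it take to bring it to rest? This paper determines the worst-case stopping time over states that lie on a trajectory respecting all limits, for all time, with a relative margin $\varepsilon$. The key case is a short stroke, where the bounds on position and control imply the other bounds along such trajectories. At order three, the stopping time is bounded if and only if the stroke is not short. For a short stroke it equals $h\log_3\ln(1/\varepsilon)+O(1)$, where $h$ is an explicit time scale. For a short stroke at order $n\ge4$, it equals $(h/\sigma_n+o(1))\ln(1/\varepsilon)$ with an explicit constant $\sigma_n$; for example, $\sigma_4=\ln(11+2\sqrt{30})$. The worst case occurs near a periodic Euler spline that no feasible control can leave. The same orbit produces infinitely many blocked intervals of durations. Finally, for each fixed $n\ge3$, it is strongly NP-hard to decide whether several decoupled axes with arbitrary boxes and boundary states admit a common duration. The hard instances have terminal states of zero margin.

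## I. Introduction

Motion planners for machine tools and robots commonly model an axis as a chain of integrators, with bounds on position, velocity, acceleration, and higher derivatives. A planner that accepts moving boundary states depends on three things: how long the axis needs to stop, how many arcs a profile can have, and which durations are available for synchronization with other axes. This paper shows that a two-sided position constraint changes all three from order three onward.

Without position constraints, the third order problem is well understood. Kröger and Wahl [2] showed that the feasible durations of an axis can have gaps. Berscheid and Kröger [3] found at most two such blocked intervals, and synchronized $N$ axes by sorting at most $3N$ candidate durations.

For full state constraints, Wang et al. [1] introduced augmented switching laws and tangent markers, which record contacts with the constraint boundary. Their list of 24 third order laws has at most one tangent marker per law. Wang, Hu, and Jin [5] later gave a classification in which tangent markers can repeat, with the number of repetitions left unspecified. Wang et al. [4] proved that chattering occurs at order four, and Karamzin et al. [6] analyzed repeated contacts with a single one-sided constraint. These works describe the form of optimal trajectories. The worst-case duration over the states of a fixed box does not appear to have been studied.

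The tools used here come from approximation theory. Kolmogorov [7] proved that Euler splines are extremal in the inequalities between derivatives on the line. Schoenberg [9] and de Boor and Schoenberg [10] studied uniqueness of the extremal functions through differentiation formulas with spline kernels. The fact that the Euler orbit cannot be left is essentially that uniqueness, and is not claimed as new. The use of decaying null splines as kernels and the counting of sign changes also come from this literature [10], [11].

This paper makes the following contributions.

1. For $n=3$ and every symmetric box, it decides whether the stopping time is bounded. In the unbounded case, it finds the stopping time up to an additive constant (Theorem 2).
2. For every $n\ge4$ and every short-stroke box, it finds the growth of the stopping time with the sharp constant (Theorem 3). The main step is a global upper bound: to leading order, no state is harder to stop than those near the Euler orbit.
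3. For every $n\ge3$ and every short-stroke box, it proves that the numbers of necessary switches and of blocked intervals are unbounded (Theorems 1 and 4). Hence no finite list of switching laws covers the third order problem, even when the terminal state is zero.
4. It proves that multi-axis synchronization with full state constraints and arbitrary boundary states is strongly NP-hard at each fixed order $n\ge3$ (Theorem 5).

## II. Problem Formulation

As in [1], consider

$$\dot x_1=u,\qquad \dot x_k=x_{k-1}\ \ (2\le k\le n),\qquad |u|\le M_0,\qquad |x_k|\le M_k\ \ (1\le k\le n).\tag{1}$$

All entries of $\mathbf M=(M_0,\dots,M_n)$ are positive and finite, and $x_n$ is the position. A solution of (1) is called *feasible*. It is called *complete* if it is defined on all of $\mathbb R$.

Let $\mathcal D(\mathbf x_0,\mathbf x_{\rm f})$ be the set of durations of feasible trajectories from $\mathbf x_0$ to $\mathbf x_{\rm f}$. The optimal time is $t_{\rm f}^*(\mathbf x_0,\mathbf x_{\rm f})=\inf\mathcal D(\mathbf x_0,\mathbf x_{\rm f})$, with $\inf\varnothing=\infty$. A *blocked interval* is a bounded component of $[t_{\rm f}^*,\infty)\setminus\mathcal D$. Throughout, $\mathbb N=\{0,1,\dots\}$, and $C$ denotes constants that depend only on $n$ and $\mathbf M$.

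**Definition 1.** Let $\mathcal V$ be the set of states that lie on complete trajectories. A state has **margin** $\varepsilon\in[0,1]$ if it belongs to $(1-\varepsilon)\mathcal V$. The **stopping time** is

$$\tau(\varepsilon)=\sup\{t_{\rm f}^*(\mathbf x_0,\mathbf 0):\mathbf x_0\in(1-\varepsilon)\mathcal V\}.$$

The set $\mathcal V$ is convex. Feasibility is preserved by $\mathbf x\mapsto-\mathbf x$ and by the time reversal $\mathbf x(t)\mapsto J\mathbf x(-t)$, where $J=\operatorname{diag}((-1)^k)_{k=1}^n$. Since the system can wait at the origin, any two states of margin $\varepsilon$ satisfy

$$(2\tau(\varepsilon),\infty)\subset\mathcal D(\mathbf x_0,\mathbf x_{\rm f}).\tag{2}$$

**Proposition 1.** For every $n$, every $\mathbf M$, and $0<\varepsilon<1$, it holds that $\tau(\varepsilon)\le C\lceil\log_2(1/\varepsilon)\rceil$.

*Proof.* Fix a smooth nondecreasing $\chi$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge1$. For a complete trajectory $\mathbf y$, put

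$$g(t)=\big(1-\varepsilon-\min\{\varepsilon,1-\varepsilon\}\,\chi(t/L)\big)\,y_n(t),\qquad L\ge1 .$$

Leibniz's rule gives $|g^{(n-k)}|\le(1-\varepsilon)M_k+C\varepsilon/L$ for $0\le k\le n$. So $g$ is a feasible position profile for some $L$ independent of $\varepsilon$ and $\mathbf y$. In time $L$ it raises the margin to $\min\{2\varepsilon,1\}$. Repeating this step reaches margin $1$, which is the origin. ∎

Let $\gamma_0(t)=(-1)^{\lfloor t\rfloor}$. Let $\gamma_k$ be the primitive of $\gamma_{k-1}$ with $\gamma_k(t+1)=-\gamma_k(t)$. These functions are the Euler splines. On $[0,1]$ they are polynomials with rational coefficients, for example

$$\gamma_1=t-\tfrac12,\qquad\gamma_2=\tfrac12(t^2-t),\qquad\gamma_3=\tfrac16t^3-\tfrac14t^2+\tfrac1{24}.$$

Put $A_k=\max|\gamma_k|$, so that $A_1=1/2$, $A_2=1/8$, and $A_3=1/24$. Put $\theta=0$ for odd $n$ and $\theta=1/2$ for even $n$. The extrema of $\gamma_n$ lie at $\theta+\mathbb Z$. The function $\gamma_n$ is even about each of them, and its derivative has no other zeros.

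The trajectory $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$, whose control is $\gamma_0$, is called the *Euler orbit*. For $n\ge2$ it satisfies $\min|\boldsymbol\gamma|>0$. Moreover,

$$J\boldsymbol\gamma(-t)=-\boldsymbol\gamma(t).\tag{3}$$

**Definition 2.** Let $h=\big(M_n/(A_nM_0)\big)^{1/n}$. The box has a **short stroke** if $M_k\ge A_kM_0h^k$ for $1\le k<n$.

When the other limits are fixed, this condition holds for all sufficiently small $M_n$. For $n=3$ it reads

$$3M_0^2M_3\le\min\{M_1^3,\,(2M_0M_2)^{3/2}\}.\tag{4}$$

For any box, replacing $x_k(t)$ by $x_k(ht)/(M_0h^k)$ gives *normalized units*, in which $M_0=1$, $h=1$, and $M_n=A:=A_n$. These units are used in all proofs up to Section V-B.

**Lemma 1** (Kolmogorov [7]; see also [8, Ch. 3]). Let $n\ge2$, and let $f\in W^{n,\infty}(\mathbb R)$ satisfy $|f|\le A_n$ and $|f^{(n)}|\le1$.

1. $|f^{(n-k)}|\le A_k$ for $1\le k<n$.
2. If $f(a)=\gamma_n(b)$, then $|f'(a)|\le|\gamma_n'(b)|$.

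For a short stroke, the intermediate constraints therefore hold automatically along trajectories defined on $\mathbb R$. Only the position constraint needs a multiplier.

Accordingly, a *costate* is a function $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ with the following properties. For $k<n$, $\lambda_k$ is locally absolutely continuous and $\dot\lambda_k=-\lambda_{k+1}$. The last component $\lambda_n$ is right-continuous and locally of bounded variation. Put $\mu=-\mathrm d\lambda_n$. For a feasible $\mathbf x$ and $a<b$, integration by parts gives

$$\boldsymbol\lambda(a)\cdot\mathbf x(a)-\boldsymbol\lambda(b)\cdot\mathbf x(b)=-\int_a^b\lambda_1u\,\mathrm dt+\int_{(a,b]}x_n\,\mathrm d\mu\le W(a,b),\tag{5}$$

where

$$W(a,b)=\int_a^b|\lambda_1|\,\mathrm dt+A\,|\mu|((a,b]).$$

**Definition 3.** A costate **supports** $\mathbf x$ on an interval if equality holds in (5) on every subinterval.

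Equivalently, $u=-\operatorname{sgn}\lambda_1$ almost everywhere on $\{\lambda_1\ne0\}$, and the positive and negative parts of $\mu$ are concentrated on $\{x_n=A\}$ and $\{x_n=-A\}$, respectively. These are the control law and the junction condition used in [1].

## III. Costate Analysis along the Euler Orbit

Section III-A finds the decay rate of the costates that support the Euler orbit. Section III-B shows that every trajectory starting near the orbit must follow it for a long time.

### A. Costates of the Euler Orbit

Let $q(s)=e^{\theta s}/(1+e^s)$. Thus $q(s)=\frac12\operatorname{sech}\frac s2$ for even $n$, and $q(s)=\frac12(1-\tanh\frac s2)$ for odd $n$.

**Lemma 2.** Let $n\ge4$. Then $q^{(n-1)}$ has a least positive zero $\sigma=\sigma_n$, and the following statements hold.

1. There is a costate $\boldsymbol\lambda^{\rm E}$ that supports $\boldsymbol\gamma$ on $\mathbb R$ and satisfies $\boldsymbol\lambda^{\rm E}(t+1)=-e^{-\sigma}\boldsymbol\lambda^{\rm E}(t)$. Its first component vanishes only on $\mathbb Z$, and its measure $\mu^{\rm E}$ has a nonzero atom at each point of $\theta+\mathbb Z$.
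2. If $\boldsymbol\lambda$ supports $\boldsymbol\gamma$ on $[a,\infty)$ and $\lambda_1$ is integrable there, then $|\boldsymbol\lambda(t)|=O(e^{-\sigma t})$.

*Proof.* Put $d=n-1$ for even $n$ and $d=n-2$ for odd $n$. Repeated differentiation shows that $q^{(n-1)}(s)$ is a positive function times a polynomial in $e^s$ of degree at most $d$. All derivatives of $q$ tend to zero at $\pm\infty$, and so does $q$ itself for even $n$. By Rolle's theorem, $q^{(n-1)}$ has at least $d$ distinct real zeros. Hence it has exactly $d$, all simple.

The function $q^{(n-1)}$ is odd and $d\ge3$, so $\sigma$ exists. Since $0$ and $\sigma$ are consecutive simple zeros,

$$q^{(n)}(0)\,q^{(n)}(\sigma)<0.\tag{6}$$

For real $s$, define exponential Euler splines $\varphi_k$, as in [11], by

$$G(t,w)=\frac{e^{wt}}{1+e^{w+s}}=\sum_{k\ge0}\varphi_k(t)w^k\quad(0\le t<1),\qquad\varphi_k(t+1)=-e^{-s}\varphi_k(t).$$

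Note that $\partial_tG=wG$ and $G(0,w)+e^sG(1,w)=1$. Therefore $\varphi_0$ is piecewise constant, with jump $(-e^{-s})^j$ at $j\in\mathbb Z$. For $k\ge1$, $\varphi_k$ is continuous and $\varphi_k'=\varphi_{k-1}$. Also,

$$\varphi_k(\theta)=e^{-\theta s}q^{(k)}(s)/k!.$$

The zero set of $\varphi_k$ has period $1$, and $\varphi_1$ has exactly one zero per period. By Rolle's theorem and the change of sign over a period, every $\varphi_k$ with $k\ge1$ has exactly one zero per period.

Now let $s$ be a zero of $q^{(n-1)}$. Define the costate

$$\lambda^s_k(t)=(-1)^{k-1}\varphi_{n-k}(t+\theta),\qquad\text{so that}\qquad\mu^s=(-1)^n\sum_j(-e^{-s})^j\delta_{j-\theta}.$$

The function $\lambda_1^s$ vanishes exactly on $\mathbb Z$, and

$$\int_0^1\lambda_1^s\,\mathrm dt=-(1+e^{-s})e^{-\theta s}q^{(n)}(s)/n!.$$

Thus $-\lambda_1^s\gamma_0$ has the sign of $q^{(n)}(s)$ everywhere off $\mathbb Z$. The measure $\gamma_n\,\mathrm d\mu^s$ has a constant sign $\kappa\in\{\pm1\}$ that does not depend on $s$.

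For $s=0$, the product $\boldsymbol\lambda^0\cdot\boldsymbol\gamma$ has period $1$. The two integrals in (5) then cancel over a period, so $\operatorname{sgn}q^{(n)}(0)=-\kappa$. By (6), $\operatorname{sgn}q^{(n)}(\sigma)=\kappa$. Hence $\boldsymbol\lambda^{\rm E}=\kappa\boldsymbol\lambda^\sigma$ satisfies the first statement.

In the second statement, $\mu$ is concentrated on $\theta+\mathbb Z$ and $\lambda_1\gamma_0\le0$. So $\lambda_1$ is a $C^{n-2}$ spline of degree at most $n-1$, with knots in $\theta+\mathbb Z$, that vanishes at all integers greater than $a$.

Consider the space of such splines on a half-line starting at a knot greater than $a$. Each is determined by its first polynomial piece. Indeed, crossing a knot $b$ adds a term $c(t-b)^{n-1}$, and the zero at the first integer greater than $b$ determines $c$. The first piece has one prescribed zero for even $n$ and two for odd $n$. The dimension is therefore at most $d$.

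The $d$ splines $\lambda_1^s$ are eigenvectors of the unit shift with distinct eigenvalues, so they form a basis. In a linear combination, the term with the smallest $s$ dominates at infinity. An integrable combination thus contains only terms with $s>0$, that is, with $s\ge\sigma$. ∎

### B. Forced Oscillation

For $0<\varepsilon\le1/3$, define

$$\psi(\varepsilon)=\begin{cases}\log_3\ln(1/\varepsilon),&n=3,\\ \sigma_n^{-1}\ln(1/\varepsilon),&n\ge4,\end{cases}$$

and put $\psi(0)=\infty$.

**Theorem 1.** Let $n\ge3$, and consider a short-stroke box in normalized units. For each $\eta>0$ there is a constant $C_\eta$ with the following property. If $0\le\varepsilon\le1/3$ and $\mathbf x$ is feasible on $[0,\infty)$ with $\mathbf x(0)=(1-\varepsilon)\boldsymbol\gamma(0)$, then

$$|\mathbf x(t)-\boldsymbol\gamma(t)|\le\eta\qquad\text{for }0\le t\le\psi(\varepsilon)-C_\eta.\tag{7}$$

Consequently, every feasible trajectory from $(1-\varepsilon)\boldsymbol\gamma(0)$ to the origin lasts at least $\psi(\varepsilon)-C$, and its control changes sign at least $\psi(\varepsilon)-C$ times. For $\varepsilon=0$, no such trajectory exists.

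*Proof.* Put $w=|u-\gamma_0|$, so that $0\le w\le2$.

*Case 1: $n=3$.* Let $\delta_j=|\mathbf x(j)-\boldsymbol\gamma(j)|$. On $(j,j+1)$ one has $u-\gamma_0=(-1)^{j+1}w$. Also $\gamma_3(j+1)=(-1)^{j+1}A$. The position constraint and Taylor's formula give

$$0\ge(-1)^{j+1}(x_3-\gamma_3)(j+1)\ge-C\delta_j+\frac12\int_j^{j+1}(j+1-t)^2w\,\mathrm dt.$$

Since $0\le w\le2$, the last integral is at least $\frac1{12}\big(\int_j^{j+1}w\big)^3$. As the $\delta_j$ are bounded, it follows that

$$\int_j^{j+1}w\,\mathrm dt+\max_{[j,j+1]}|\mathbf x-\boldsymbol\gamma|\le C\delta_j^{1/3}.\tag{8}$$

Only feasibility on $[j,j+1]$ was used in (8). Iterating from $\delta_0\le\varepsilon$ gives

$$\delta_j\le C\varepsilon^{3^{-j}}=C\exp\big(-3^{\psi(\varepsilon)-j}\big).$$

Together with (8), this proves (7).

*Case 2: $n\ge4$.* Apply the identity in (5) with $\boldsymbol\lambda^{\rm E}$ to $\boldsymbol\gamma$ and to $\mathbf x$, taking $a=0$ and $b\to\infty$. Subtraction gives

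$$\int_0^\infty|\lambda^{\rm E}_1|\,w\,\mathrm dt+\int_{(0,\infty)}|x_n-\gamma_n|\,\mathrm d|\mu^{\rm E}|=\varepsilon\,\boldsymbol\lambda^{\rm E}(0)\cdot\boldsymbol\gamma(0).$$

Restricting both integrals to $(t,t+n]$ yields

$$\int_t^{t+n}e^{\sigma r}|\lambda_1^{\rm E}(r)|\,w(r)\,\mathrm dr+\sum_{r\in(\theta+\mathbb Z)\cap(t,t+n]}|x_n(r)-\gamma_n(r)|\le C\varepsilon e^{\sigma t}.$$

The weight $e^{\sigma r}|\lambda_1^{\rm E}(r)|$ is continuous, periodic, and positive off $\mathbb Z$. Since $w\le2$, the integral $\int_t^{t+n}w$ tends to zero with $\varepsilon e^{\sigma t}$, uniformly in $t$ and $\mathbf x$.

So $x_n-\gamma_n$ is small at $n$ points of unit spacing, and its $n$-th derivative is small in $L^1(t,t+n)$. Its Taylor polynomial of degree $n-1$ at $t$ is then small at those $n$ points, and hence has small coefficients. This proves (7).

For the consequences, extend a trajectory that reaches the origin by rest, and take $\eta<\min\{1/4,\min|\boldsymbol\gamma|\}$. The state cannot be zero while (7) holds. During that time $x_1$ alternates in sign at consecutive integers, which forces the sign changes of $u$. ∎

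## IV. Sharp Stopping Times

Theorem 1 bounds $\tau$ from below. This section proves matching upper bounds over all states of a given margin.

### A. Third Order Problems

In this subsection $n=3$, and the box is arbitrary. In normalized units $A=1/24$. Put $\beta=\min\{M_1,\sqrt{2M_2}\}$. The stroke is short exactly when $\beta\ge1/2$.

A *turning state* is a state $\pm(-b,0,p)$ with $0\le b\le\beta$, $p\le A$, and nonnegative *slack*

$$z=p+A-\tfrac23b^3.$$

These conditions imply $b\le1/2$.

**Lemma 3.** Consider a turning state with $b>0$, and put $\Delta=\min\{b,(24z)^{1/3}\}$. A feasible trajectory of duration at most $1+\Delta$ leads to a turning state with

$$b'=b-\Delta,\qquad z'\ge(A-p)+\tfrac23b^2\Delta.\tag{9}$$

If $z\ge\varepsilon A$ with $0<\varepsilon\le1/3$, then the origin can be reached in time $\psi(\varepsilon)+C$.

*Proof.* By symmetry, start from $(-b,0,p)$. Put $c=\sqrt{(b^2+b'^2)/2}$. Apply $u=1$ until $x_1=c$, and then $u=-1$ until $x_1=b'$. The duration is $b+2c-b'\le1+\Delta$.

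The velocity equals $(x_1^2-b^2)/2$ on the first arc and $(b'^2-x_1^2)/2$ on the second. Thus $|x_1|\le b$ and $-b^2/2\le x_2\le0$, so the acceleration and velocity constraints hold.

Integrating the velocity shows that the position decreases by $\frac23b^3+e$. With $\bar b=(b+b')/2$,

$$e=\frac c2(b^2-b'^2)-\frac13(b^3-b'^3)=\frac{\Delta^3}4\left(\frac{\bar b}{\bar b+c}-\frac13\right).$$

Since $\bar b\le c\le\sqrt2\,\bar b$, one has $0\le e\le\Delta^3/24\le z$. So the final position $p'$ is at least $-A$. The final state is $-(-b',0,-p')$. Its slack is $(A-p)+e+\frac23(b^3-b'^3)$, which proves (9).

Repeat this maneuver, and put $r=\Delta/b$ at each step. As long as $b'>0$, (9) gives $r'\ge\min\{1,(16r)^{1/3}\}$. Therefore

$$r_j\ge\min\{1,\,4(r_0/4)^{3^{-j}}\}.$$

If $z\ge\varepsilon A$, then $r_0\ge\varepsilon^{1/3}$, and $r_j=1$ for some $j\le\psi(\varepsilon)+C$. That maneuver ends at rest. The sum of all the $\Delta$'s is at most $1/2$, so the total time is at most $j+3/2$.

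Finally, any rest state $(0,0,p)$ in the box is joined to the origin by $x_3=p(1-\chi(t/L))$, with $\chi$ as in Proposition 1 and a fixed large $L$. ∎

**Theorem 2.** Let $n=3$.

1. If (4) fails, then $\tau(0)<\infty$.
2. If (4) holds, then $\tau(0)=\infty$ and, as $\varepsilon\to0$,
$$\tau(\varepsilon)=h\log_3\ln(1/\varepsilon)+O(1).$$

*Proof.* The lower bounds in the second statement follow from Theorem 1. For the upper bounds, let $\mathbf y$ be a complete trajectory within the limits $(1-\varepsilon)\mathbf M$ with $\mathbf y(0)=\mathbf x_0$.

Fix $t_0\ge0$, and put $b=\sqrt{y_1(t_0)^2+2|y_2(t_0)|}$. By symmetry, assume $y_2(t_0)\le0$. Let $P$ be the cubic with $P'''=1$ and state $\mathbf y(t_0)$ at $t_0$. Its critical points $t_-\le t_0\le t_+$ satisfy

$$t_+-t_-=2b,\qquad P(t_-)-P(t_+)=\tfrac23b^3.$$

Since $y_3'''\le1$, Taylor's formula gives $P\le y_3$ before $t_0$ and $P\ge y_3$ after $t_0$. Hence $P(t_-)\le(1-\varepsilon)A$ and $P(t_+)\ge-A$. In particular, $b\le1/2$.

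If $b\le\beta$, then following $P$ on $[t_0,t_+]$ is feasible. This takes at most one unit of time, and ends at a turning state with slack $A-P(t_-)\ge\varepsilon A$. If $b=0$, that state is at rest, and the last step in the proof of Lemma 3 applies.

For a short stroke, $b\le1/2\le\beta$ already holds at $t_0=0$. Lemma 3 then proves the second statement.

Now assume $\beta<1/2$ and $\varepsilon=0$. There is a fixed $L$ such that $b\le\beta$ at some $t_0\in[0,L]$, for the following reasons.

- If $y_2(t_0)=0$, then $b=|y_1(t_0)|\le M_1$ and $b^2/2\le|y_2(t_0+b)|\le M_2$.
- If $y_2$ has no zero in $[0,L]$, with $L$ an integer, then $\int|y_2|\le2A/L$ over some unit interval. Since $|y_2''|\le1$, both $y_2$ and $y_1$ are uniformly small on that interval when $L$ is large.

Thus a turning state is reached in bounded time. Unless it is at rest, (9) gives

$$z+z'\ge2A-\tfrac23\beta^3>0.$$

After at most one maneuver, the state is at rest or its slack exceeds a fixed positive number. Lemma 3 completes the proof. ∎

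### B. Higher-Order Problems

In this subsection $n\ge4$ and the stroke is short. A long stopping time will give a slowly decaying costate. Such a costate forces its trajectory toward the Euler orbit, where Lemma 2 rules out slow decay.

On $[t,t+1]$, the function $\lambda_1$ differs from its Taylor polynomial of degree $n-1$ at $t$ by at most $|\mu|((t,t+1])$. All norms on such polynomials are equivalent. So there is $C_0=C_0(n)$ such that every costate satisfies

$$|\boldsymbol\lambda(t)|\le C_0W(t,t+1).\tag{10}$$

**Definition 4.** Write $m(t)=\boldsymbol\lambda(t)\cdot\mathbf x(t)$. The pair $(\mathbf x,\boldsymbol\lambda)$ is **regular** on an interval if $\mathbf x$ is complete, $\boldsymbol\lambda$ supports $\mathbf x$ there, and $|\boldsymbol\lambda|\le C_0m$ there.

For a regular pair, $m$ is nonnegative and nonincreasing.

Regular pairs have the following compactness property. Suppose that they are given on intervals $[0,L_j]$, with $L_j\to\infty$ and $m_j(0)=1$. Then $|\boldsymbol\lambda_j|\le C_0$ and $W_j(0,L_j)\le1$. By the Arzelà–Ascoli and Helly theorems, a subsequence converges. The trajectories converge locally uniformly, and the costates converge outside a countable set.

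Since $W$ is lower semicontinuous, the limit satisfies $m(a)-m(b)\ge W(a,b)$ for $a<b$ outside a countable set. By (5) and right-continuity, the limit is a regular pair on $[0,\infty)$.

**Lemma 4.** Let $0<\varepsilon<1$, $\mathbf x_0\in(1-\varepsilon)\mathcal V$, and $1<T<t_{\rm f}^*(\mathbf x_0,\mathbf 0)$. There is a regular pair on $[0,T-1]$ with $m(0)=1$ and $m(T-1)\ge\varepsilon/C$.

This is a duality statement. It is proved in Appendix A.

**Lemma 5.** Let $(\mathbf x,\boldsymbol\lambda)$ be regular on $[0,\infty)$, with $m>0$ throughout. If $t_j\to\infty$, then every locally uniform limit of $\mathbf x(t_j+\cdot)$ is a time shift of $\boldsymbol\gamma$.

*Proof.* Since $\mathbf x$ is bounded and $m$ is positive and nonincreasing, $|\boldsymbol\lambda|$ is bounded away from zero on compact intervals. Suppose that zeros of $\lambda_1$ accumulate at a point from one side. By Rolle's theorem, so do the zeros of $\lambda_2,\dots,\lambda_{n-1}$. The one-sided limit of $\lambda_n=-\dot\lambda_{n-1}$ exists and must then vanish too, which is a contradiction. Thus $\lambda_1$ has finitely many zeros on compact intervals, and $u=-\operatorname{sgn}\lambda_1$ almost everywhere.

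Let $Z$ be the number of sign changes of $\lambda_1$ on $(0,L)$. For $c>1$, consider

$$F(t)=c\,\gamma_n(t/c)-x_n(t).$$

This function alternates in sign at the extrema of $\gamma_n(t/c)$, so it has at least $L/c-2$ sign changes on $(0,L)$. Its $n$-th derivative is $c^{1-n}\gamma_0(t/c)-u$, which has the sign of $\lambda_1$. Each differentiation loses at most one sign change. Letting $c\to1$ gives

$$Z\ge L-n-2.$$

By the same rule, $\lambda_n$ has at least $Z-n+1$ sign changes. Hence $\mu$ has alternating signs on that many consecutive intervals. By Definition 3, the position takes the values $A$ and $-A$ alternately at no fewer than $L-2n-1$ points of $[0,L]$.

Let $a_1$ be the first nonnegative time at which $|x_n|=A$. Let $a_{i+1}$ be the first time after $a_i$ at which $x_n=-x_n(a_i)$. The preceding count gives

$$a_i\le i+2n+1.\tag{11}$$

Write $x_n(t)=\gamma_n(\theta+\omega(t))$, where $\omega$ is continuous with values in $[0,1]$. By Lemma 1, $|\omega'|\le1$ wherever $0<\omega<1$. So $\omega$ is $1$-Lipschitz. It passes from one end of $[0,1]$ to the other on each $[a_i,a_{i+1}]$, and hence $a_{i+1}-a_i\ge1$.

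By (11), $\sum_i(a_{i+1}-a_i-1)<\infty$, so $a_{i+1}-a_i\to1$. A $1$-Lipschitz function that crosses $[0,1]$ in unit time is linear. Every limit of $\omega(t_j+\cdot)$ is therefore a triangular wave between $0$ and $1$ with slopes $\pm1$. Since $\gamma_n$ is even about its extrema, the limit of $x_n(t_j+\cdot)$ is a shift of $\gamma_n$. ∎

**Lemma 6.** For each $s\in(0,\sigma_n)$ there is $N$ such that every regular pair on $[0,N]$ with $m(0)>0$ satisfies $m(t)\le e^{-st}m(0)$ for some $t\in[1,N]$.

*Proof.* Suppose not. Normalizing $m(0)=1$ and using compactness gives a regular pair on $[0,\infty)$ with $m(t)\ge e^{-st}$ for all $t\ge1$.

Fix $s'\in(s,\sigma_n)$. For each integer $j\ge1$, the infimum of $e^{s't}m(t)$ over $t\ge j$ is positive. Choose $t_j\ge j$ at which the value is at most twice this infimum. Then

$$m(t_j+t)\ge\tfrac12e^{-s't}m(t_j)\qquad(t\ge0).$$

Apply compactness to the pairs $\big(\mathbf x(t_j+\cdot),\,\boldsymbol\lambda(t_j+\cdot)/m(t_j)\big)$. The limit is a regular pair with $\bar m(t)\ge\frac12e^{-s't}$ and $\int_0^\infty|\bar\lambda_1|\le\bar m(0)<\infty$. By Lemma 5, its trajectory is a shift of $\boldsymbol\gamma$. Lemma 2 then gives $\bar m(t)=O(e^{-\sigma_nt})$, which is a contradiction. ∎

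**Theorem 3.** For $n\ge4$ and every short-stroke box, $\tau(0)=\infty$ and

$$\lim_{\varepsilon\to0}\frac{\tau(\varepsilon)}{\ln(1/\varepsilon)}=\frac h{\sigma_n}.$$

Here $\sigma_n$ is the least positive zero of the $(n-1)$-th derivative of $\operatorname{sech}(s/2)$ for even $n$, and of $\tanh(s/2)$ for odd $n$.

*Proof.* Theorem 1 gives the lower bounds. Fix $s\in(0,\sigma_n)$, and take $N$ from Lemma 6. For $\mathbf x_0\in(1-\varepsilon)\mathcal V$ and $1<T<t_{\rm f}^*(\mathbf x_0,\mathbf 0)$, take the pair from Lemma 4.

Repeated use of Lemma 6 gives a time $t\ge0$ in $(T-1-N,\,T-1]$ with $m(t)\le e^{-st}$. Since $m(t)\ge\varepsilon/C$,

$$T\le s^{-1}\ln(C/\varepsilon)+N+1.$$

The right side does not depend on $\mathbf x_0$. Hence $\limsup_{\varepsilon\to0}\tau(\varepsilon)/\ln(1/\varepsilon)\le1/s$. Letting $s\to\sigma_n$ completes the proof. ∎

## V. Blocked Intervals and Multi-Axis Synchronization

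This section turns to nonzero terminal states. Section V-A treats one axis, and Section V-B treats several.

### A. Blocked Intervals

**Theorem 4.** Let $n\ge3$, and consider a short-stroke box in normalized units. Let $\mathbf x_0=\mathbf x_{\rm f}=(1-\varepsilon)\boldsymbol\gamma(0)$.

1. If $\varepsilon=0$, then $\mathcal D=2\mathbb N$.
2. If $0<\varepsilon\le1/3$, then $\mathcal D$ contains $2\mathbb N$ and contains no odd integer below $2\psi(\varepsilon)-C$. In particular, there are at least $\psi(\varepsilon)-C$ blocked intervals.

*Proof.* The trajectory $(1-\varepsilon)\boldsymbol\gamma$ shows that $2\mathbb N\subset\mathcal D$. Now let $\mathbf x$ be a feasible trajectory of duration $T>0$, and extend it periodically.

If $\varepsilon=0$, Theorem 1 gives $\mathbf x=\boldsymbol\gamma$. Then $\gamma_1(T)=-1/2$, so $T\in2\mathbb N$.

If $\varepsilon>0$, fix $\eta<\min|\boldsymbol\gamma|$ and suppose that $T/2\le\psi(\varepsilon)-C_\eta$. By (3), both $\mathbf x(t)$ and $-J\mathbf x(T-t)$ start at $\mathbf x_0$. Theorem 1 places $\mathbf x(T/2)$ within $\eta$ of both $\boldsymbol\gamma(T/2)$ and $\boldsymbol\gamma(-T/2)$. For odd $T$ these two vectors are opposite, which is impossible. ∎

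By Theorems 2–4, the threshold $2\tau(\varepsilon)$ in (2) is asymptotically sharp for every short-stroke box of order $n\ge3$.

### B. Complexity of Synchronization

**Definition 5.** An instance of the **synchronization problem of order $n$** is a finite list of systems (1), each with rational limits and rational boundary states in its box. The question is whether their sets $\mathcal D$ have a common element.

The reduction uses an axis that can enter the Euler orbit with some freedom in timing, and must keep its phase afterwards. In this subsection $n\ge3$, $M_0=1$, $M_3=1/24$, and all other limits equal a large integer $B$. In particular, $\boldsymbol\gamma$ is feasible, and (8) applies to the first three coordinates of any feasible trajectory.

**Lemma 7.** For sufficiently large $B$, there are a rational state $\boldsymbol\xi$ and a set $S\subset(0,1/2)$ such that

$$\mathcal D(\boldsymbol\xi,\boldsymbol\gamma(0))=S+2\mathbb N.$$

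The set $S$ is a nonempty finite union of closed intervals of positive length with algebraic endpoints.

*Proof.* Let $U=\{\boldsymbol\xi:\xi_1<-\frac12,\ 0<\xi_2<\frac18,\ \xi_3>0\}$. Let $\mathcal Z$ consist of the pairs $(\boldsymbol\xi,t)\in U\times(0,1)$ for which some control with $|u|\le1$ steers $\boldsymbol\xi$ to $\boldsymbol\gamma(0)$ in time $t$, with the state constraints ignored. A short arc with $u=1$ shows that $\mathcal Z\ne\varnothing$.

Along any such trajectory,

$$x_1(r)\le-\tfrac12+\min\{r,t-r\}<0.$$

So $x_2$ decreases to zero, and $x_3$ increases from $\xi_3>0$ to $1/24$. All coordinates are uniformly bounded, since the trajectory ends at $\boldsymbol\gamma(0)$ within unit time. Thus all these trajectories are feasible when $B$ is large.

Moreover, $\xi_2=-\int_0^tx_1\ge t/2-t^2/4\ge t/4$, and $t\ge|\xi_1+\frac12|$. By weak compactness of the controls, each fiber $S_{\boldsymbol\xi}=\{t:(\boldsymbol\xi,t)\in\mathcal Z\}$ is a compact subset of $(0,1/2)$.

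For fixed $t$ and without state constraints, the states that can be steered to $\boldsymbol\gamma(0)$ form a convex body. Its boundary points use bang-bang controls with at most $n-1$ switches [14]. So each of its points uses such a control multiplied by a constant in $[0,1]$. By the Tarski–Seidenberg theorem [15], $\mathcal Z$ is semialgebraic over $\mathbb Q$.

Also, $\mathcal Z$ lies in the closure of its interior. Indeed, multiplying a control by a factor slightly below $1$ changes its initial state only slightly. By controllability, the resulting pair is an interior point of $\mathcal Z$.

Take a cylindrical algebraic decomposition adapted to $\mathcal Z$ [15]. Over each cell of $\boldsymbol\xi$-space, $\mathcal Z$ is a finite union of graphs of continuous functions and bands between consecutive graphs. Choose an open cell over which $\mathcal Z$ is nonempty. Over this cell every graph in $\mathcal Z$ adjoins a band in $\mathcal Z$, because $\mathcal Z$ lies in the closure of its interior. For any rational $\boldsymbol\xi$ in the cell, $S=S_{\boldsymbol\xi}$ therefore has the stated form.

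Appending periods of $\boldsymbol\gamma$ gives $S+2\mathbb N\subset\mathcal D$. Conversely, let $\mathbf x$ be a feasible trajectory of duration $T$ from $\boldsymbol\xi$ to $\boldsymbol\gamma(0)$. Apply (8), with $\delta_0=0$, to the first three coordinates of $-J\mathbf x(T-t)$. Its control equals $\gamma_0$ on $[0,\lfloor T\rfloor]$. Hence

$$\mathbf x(T-\lfloor T\rfloor)=(-1)^{\lfloor T\rfloor}\boldsymbol\gamma(0).$$

If $\lfloor T\rfloor$ were odd, $x_1$ would rise from below $-1/2$ to $1/2$ in less than unit time. So $\lfloor T\rfloor$ is even, and $T-\lfloor T\rfloor\in S$. ∎

The following proof encodes truth assignments by residues modulo primes, an idea that goes back to Stockmeyer and Meyer [12]. Related hardness results for congruences with intervals of remainders appear in [13].

**Theorem 5.** For each fixed $n\ge3$, the synchronization problem of order $n$ is NP-hard. This remains true when each axis alone is feasible, and all numerators and denominators are bounded by a polynomial in the number of axes.

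*Proof.* The data $B$, $\boldsymbol\xi$, and $S$ of Lemma 7 depend only on $n$, so they are constants of the reduction.

*Step 1: Available axes.* For $0\le t_0<2$, appending arcs of $\boldsymbol\gamma$ gives

$$S+t_0+2\mathbb N\subset\mathcal D(\boldsymbol\xi,\boldsymbol\gamma(t_0))\subset S+t_0+2\mathbb Z.$$

Replacing $x_k(t)$ by $(P/2)^kx_k(2t/P)$ multiplies durations by $P/2$. So for rational $P>0$ and rational $\zeta$, there is an axis with rational data whose durations $T$ satisfy

$$T/P+\zeta\in\tfrac12S+\mathbb Z,\tag{12}$$

and include every sufficiently large $T$ that satisfies (12).

By (8) and periodic extension, $\mathcal D(\boldsymbol\gamma(0),\boldsymbol\gamma(0))=2\mathbb N$ for the present limits as well. Include this axis, scaled with $P=1$. It forces $T\in\mathbb N$.

*Step 2: Intervals of residues.* Let $\alpha=\frac12\min S$. Fix a rational $\delta>0$ with $[\alpha,\alpha+\delta]\subset\frac12S\subset(0,\frac14)$. Let $a$, $c$, $Q$, and $\ell\ge0$ be integers with $\ell+1\le\delta Q$. Two axes suffice to impose

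$$(aT+c)\bmod Q\in\{0,\dots,\ell\}.\tag{13}$$

To see this, put $\alpha'=\lceil\alpha Q\rceil/Q$, which is computable in polynomial time because $\alpha$ is a fixed algebraic number. Require

$$\frac{aT+c}Q+\alpha'\in\tfrac12S+\mathbb Z,\qquad\frac{\ell-aT-c}Q+\alpha'\in\tfrac12S+\mathbb Z.\tag{14}$$

Since $T$ is an integer, $\pm a$ can be replaced by their representatives in $\{1,\dots,Q\}$. Both conditions then have the form (12).

By the choice of $\delta$, (13) implies (14). Conversely, (14) gives integers $j,j'\in[0,Q/4)$ with $j\equiv aT+c$ and $j+j'\equiv\ell\pmod Q$. Since $\ell<Q/4$, it follows that $j+j'=\ell$. So $j\le\ell$, which is (13).

*Step 3: Reduction from 3-SAT.* Consider a formula with three distinct variables in each clause. Assign to its variables the smallest distinct primes $p_i\ge3/\delta$. Use (13) to impose $T\bmod p_i\in\{0,1\}$, and read this residue as the value of the $i$-th variable.

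For a clause whose variables have index set $I$, put

$$Q=\prod_{i\in I}p_i,\qquad R=\sum_{i\in I}\frac Q{p_i}\le\delta Q,\qquad\Sigma=\sum_{i\in I}\frac Q{p_i}\,l_i,$$

where $l_i\in\{0,1\}$ is the value of the corresponding literal. Each $l_i$ is congruent to $T$ or to $1-T$ modulo $p_i$. So $\Sigma$ is congruent modulo $Q$ to an affine function of $T$ with integer coefficients. The clause is satisfied exactly when

$$(\Sigma-1)\bmod Q\in\{0,\dots,R-1\},$$

which has the form (13).

A common duration thus gives a satisfying assignment. Conversely, by the Chinese remainder theorem, a satisfying assignment is represented by arbitrarily large integers $T$, and every sufficiently large one is a common duration.

The construction uses one axis, plus two for each variable and two for each clause. Since $n$ is fixed, all numerators and denominators are polynomially bounded. ∎

## VI. Numerical Values and Discussion

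### A. Numerical Values

For $n\le7$, the equation $q^{(n-1)}(\sigma)=0$ reduces to a linear or quadratic equation in $\cosh\sigma$. The table lists the results. The factor $e^{\sigma_n}$ is the asymptotic worst-case gain in margin per half-period $h$. The last column is the corresponding number of half-periods per tenfold decrease in margin.

| $n$ | $\cosh\sigma_n$ | $e^{\sigma_n}$ | $\ln10/\sigma_n$ |
|---|---|---|---|
| 4 | $11$ | 21.95 | 0.75 |
| 5 | $5$ | 9.90 | 1.00 |
| 6 | $59-4\sqrt{195}$ | 6.12 | 1.27 |
| 7 | $14-3\sqrt{15}$ | 4.54 | 1.52 |

For $\mathbf M=(1,1,1.5,M_3)$, condition (4) becomes $M_3\le1/3$. The stopping time is thus bounded for the value $M_3=4$ used in [1], and unbounded for the value $M_3=0.15$ used in [4, Fig. 2]. At $M_3=1/3$, the state $(-1,0,1/3)$ has exactly one feasible continuation for all future time. That motion has period $4$ and touches the two position limits alternately.

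### B. Discussion

At order three, the number of forced oscillations grows only doubly logarithmically. Asymptotically, one more half-period requires cubing the margin. Random tests are therefore unlikely to reveal that this number is unbounded. At higher orders the growth is logarithmic, which by Proposition 1 is the largest order possible for any box.

The instances in Theorem 5 have terminal states of zero margin, and some of their initial states lie outside $\mathcal V$. Some degeneracy of this kind is necessary. If all boundary states have positive margin, then (2) and Proposition 1 guarantee a common duration.

Two questions remain open for $n\ge4$. When the stroke is not short, only the upper bound of Proposition 1 is proved here. When it is short, the lower bound holds up to an additive constant, but the upper bound is proved only to leading order.

## VII. Conclusion

This paper has studied how long a box-constrained chain of integrators can take to stop. The growth of the worst-case time has been determined for every symmetric box at order three, and for short-stroke boxes at all higher orders. In the short-stroke case it is governed by the Euler orbit, which also forces unbounded numbers of switches and blocked intervals. Since a trajectory on this orbit cannot change its phase, exact synchronization of decoupled axes with arbitrary boundary states is strongly NP-hard from order three onward.

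## Appendix A. Proof of Lemma 4

Equip $X=W^{n,\infty}[0,T]$ with the norm

$$\|g\|=\max\{\|g\|_\infty/A,\ \|g^{(n)}\|_\infty\}.$$

The state of $g$ is $(g^{(n-1)},\dots,g',g)$. Let $X_0$ be the subspace of functions whose states at $0$ and $T$ vanish.

Among the functions with end states $\mathbf x_0$ and $\mathbf 0$, choose $g$ of least norm. It exists by the Arzelà–Ascoli theorem. Suppose that $\|g\|\le1$. Extend $g$ by the past of a complete trajectory through $\mathbf x_0$, and by zero after $T$. Lemma 1 shows that the extension is feasible, which contradicts $T<t_{\rm f}^*(\mathbf x_0,\mathbf 0)$. Hence $\|g\|>1$.

Put $f=g/\|g\|$. Extending $f$ in the same way gives a complete trajectory $\mathbf x$ with

$$\mathbf x(0)=\mathbf x_0/\|g\|\in(1-\varepsilon)\mathcal V,\qquad\mathbf x(T)=\mathbf 0.$$

By minimality, $\operatorname{dist}(f,X_0)=\|f\|=1$. The Hahn–Banach theorem gives a functional $\Lambda$ of norm $1$ that vanishes on $X_0$ and satisfies $\Lambda(f)=1$. Extend it to $C[0,T]\times L^\infty[0,T]$ with the same norm. Then

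$$\Lambda(F)=\int_{[0,T]}F\,\mathrm d\mu+\nu(F^{(n)}),\qquad A|\mu|([0,T])+\|\nu\|=1,$$

where $\mu$ is a signed measure and $\nu\in(L^\infty)^*$.

For $v\in L^\infty$, let $Iv$ be its $n$-fold integral from $0$. If $v$ is orthogonal to all polynomials of degree less than $n$, then $Iv\in X_0$. So $v\mapsto\Lambda(Iv)$ is integration against such a polynomial $\Pi$. By Fubini's theorem, $\nu(v)=-\int_0^T\lambda_1v\,\mathrm dt$, where

$$\lambda_1(t)=-\Pi(t)+\int_{(t,T]}\frac{(r-t)^{n-1}}{(n-1)!}\,\mathrm d\mu(r).$$

Setting $\lambda_{k+1}=-\dot\lambda_k$ gives a costate with $-\mathrm d\lambda_n=\mu$ on $(0,T]$.

The equality $\Lambda(f)=\|\Lambda\|\,\|f\|$ forces $\mu$ to be concentrated on $\{|f|=A\}$. Since $|f(0)|\le(1-\varepsilon)A$, there is no atom at $0$. Thus $W(0,T)=1$, and equality holds in (5) on $[0,T]$, hence on every subinterval.

As $\mathbf x(T)=\mathbf 0$, it follows that $m(t)=W(t,T)$. So $m(0)=1$, and (10) shows that the pair is regular on $[0,T-1]$.

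Finally, take a complete trajectory $\mathbf y$ with $\mathbf y(0)=\mathbf x(0)/(1-\varepsilon)$. Applying (5) to $\mathbf y$ on $[0,T-1]$ gives

$$\frac1{1-\varepsilon}=\boldsymbol\lambda(0)\cdot\mathbf y(0)\le W(0,T-1)+\boldsymbol\lambda(T-1)\cdot\mathbf y(T-1)\le1+C\,m(T-1).$$

Therefore $m(T-1)\ge\varepsilon/C$. ∎
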